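# Accelerated First-Order Methods for Fisher Markets and Log-Homogeneous Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Proportional response is the standard learning dynamics for Fisher markets. In a market with $n$ nonzero valuations, its error after $T$ rounds is $O(\ln n/T)$, whatever the budgets and valuations. The known faster first-order rates depend on the conditioning of the market. In this paper, we show that this dependence is unnecessary. We study log-homogeneous functions with convex partial derivatives, a class that contains the Eisenberg–Gale objective, Poisson log-likelihoods and log-determinants. We propose the Reserve Price Acceleration (RPA) algorithm, which maximizes any such function over a product of simplices to accuracy $\epsilon$ with $O(\epsilon^{-1/2}\ln^{5/2}(n/\epsilon))$ gradient evaluations. For Fisher markets, RPA is decentralized, and its rate is optimal among decentralized algorithms up to logarithmic factors. We also show that the constraint set matters. Over a flow polytope, every randomized first-order method for the same class has error $\Omega(1/T)$ in dimension polynomial in $T$, and an unaccelerated method nearly matches this bound.

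## 1 Introduction

A linear Fisher market consists of divisible goods in unit supply and buyers with budgets $B_i>0$, normalized so that $\sum_iB_i=1$. Buyer $i$ values good $j$ at $c_{ij}\ge0$, and $n$ is the number of pairs with $c_{ij}>0$. Every buyer and every good belongs to such a pair. The equilibrium allocations are the solutions of the Eisenberg–Gale (1959) program

$$\max_{x\ge 0}\ f(x)=\sum_iB_i\ln\Big(\sum_jc_{ij}x_{ij}\Big)\quad\text{subject to}\quad\sum_ix_{ij}=1\ \ \forall j,\tag{1}$$

and the multipliers of the constraints are the equilibrium prices $p^*$. Very large instances arise in advertising and fair recommendation, where they are solved with first-order methods (Gao and Kroer, 2020).

The best known such method is proportional response (Wu and Zhang, 2007). It multiplies each $x_{ij}$ by $\nabla_{ij}f(x)$ and renormalizes each good. Birnbaum, Devanur and Xiao (2011) identified it with entropic mirror descent on Shmyrev's program and proved an $O(\ln n/T)$ rate. Over a single simplex, the same update is the EM algorithm for mixture weights and the multiplicative algorithm for D-optimal design. Its rate there is also $O(\ln n/T)$ (Cohen et al., 2019; Zhao, 2022; see also Chu and Li, 2026).

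Faster first-order rates for (1) have come with instance-dependent constants. Gao and Kroer (2020) proved linear convergence in terms of error-bound constants. Chen, Jiang and So (2025) obtained $\tilde O(\epsilon^{-1/2})$ iterations, with constants that depend on bounds on the prices. Exact combinatorial algorithms (Orlin, 2010) and convex flow solvers (Chen et al., 2022) reach high accuracy, but they are centralized and sequential. Nonnegativity of the data has been used to accelerate related programs, by coordinate methods (Allen-Zhu and Orecchia, 2019; Diakonikolas et al., 2022) and, to a $1/\epsilon$ rate, for fair packing (Criado et al., 2022).

This leaves open whether the data-independent rate can be improved to $\mathrm{polylog}(n)/T^2$. The existing analysis rests on relative smoothness, and that property alone does not permit acceleration (Dragomir et al., 2022), even relative to the entropy (Aguirre and Ostrovskii, 2026). Markets pose a further difficulty. Over one simplex, homogeneity fixes the multiplier of the constraint in advance. In (1), there is an unknown multiplier for every good, and these may differ by many orders of magnitude.

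### 1.1 Contributions

We consider $\max_{x\in\mathcal K}f(x)$ for the class $\mathcal F_n$ of Definition 1.

- In Section 3, we propose RPA for the case where $\mathcal K$ is a product of simplices. It reaches a certified error $O(\ln(nT)/T^2)$ with $O(T\ln^2(nT))$ gradient evaluations.
- In Section 3.1, we apply RPA to Fisher markets. It finds prices within $\delta$ of $p^*$ in $\ell_1$ norm in $\tilde O(1/\delta)$ rounds, compared with the $\tilde O(1/\delta^2)$ guarantee of proportional response. We also show that every decentralized algorithm has objective error $\Omega(1/T^2)$ after $T$ rounds.
- In Section 4, we show that $O(\ln n/T)$ is attainable over every compact convex set, and that $\Omega(1/T)$ is unavoidable over a flow polytope.

Proofs that do not appear in the main text are in the Appendix. We assume exact arithmetic and have not tried to optimize the absolute constants, which are large.

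## 2 Preliminaries

**Notation.** Inequalities between vectors are entrywise, and $\preceq$ is the semidefinite order. We write $|x|=\sum_jx_j$ and $\|x\|_J^2=x^TJx$. For $x,z\geq 0$, let $D(x,z)=\sum_j(x_j\ln(x_j/z_j)-x_j+z_j)$. We assume $n\ge2$, and OPT is the supremum of $f$ over the positive points of $\mathcal K$.

When $[n]$ is partitioned into blocks, $x_b$ is the restriction of $x$ to block $b$, and $\langle x,z\rangle_b=\langle x_b,z_b\rangle$. For a set $I$ of blocks, $x_I$ agrees with $x$ on those blocks and is zero elsewhere. Given block weights $m_b$, we put $D_m(x,z)=\sum_bm_bD(x_b,z_b)$.

**Log-homogeneous functions.**

**Definition 1.** A twice continuously differentiable $f:\mathbb R^n_{++}\to\mathbb R$ belongs to $\mathcal F_n$ if $f(tx)=f(x)+\ln t$ for all $t>0$, and each partial derivative of $f$ is positive and convex.

Zhao (2022) works with the closely related assumption of a log-convex gradient. Examples are given in the Appendix. Throughout, $g=\nabla f$ and $H=-\nabla^2f$. Homogeneity gives

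$$g(tx)=g(x)/t,\quad H(tx)=H(x)/t^2,\quad\langle g(x),x\rangle=1,\quad H(x)x=g(x).$$

**Lemma 1.** *Let $f\in\mathcal F_n$.*

*(a) If $x\le x'$, then $g(x)\ge g(x')$ and $H(x)\succeq H(x')\succeq0$. Every entry of $H(x)$ is nonnegative.*

*(b) If $J$ is symmetric and entrywise nonnegative and $z>0$, then $J\preceq\mathrm{diag}((Jz)_j/z_j)$.*

Part (a) says in particular that $f$ is concave and DR-submodular. Sadeghi and Fazel (2021) characterized the smoothness of DR-submodular functions through the Perron–Frobenius eigenvalue of $H$. We use the diagonal form (b) of this principle, which also underlies the updates of Lee and Seung (2001).

## 3 Reserve Price Acceleration (RPA) algorithm

In this section, $\mathcal K=\{x\ge0:|x_b|=1\ \forall b\}$. Given a horizon $T\geq 1$, set

$$c_0=30000,\quad k_0=c_0+1,\quad\nu=n(T+k_0),\quad\eta=\nu^{-7},\quad\Lambda=\ln(1/\eta),\quad M=4c_0\Lambda,$$

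$$A_k=(k+k_0)^2,\qquad a_k=A_{k+1}-A_k,\qquad Z=\{z:z_j\ge\eta\ \forall j,\ |z_b|\le1\ \forall b\}.$$

The outer loop is a contracting proximal method (Doikov and Nesterov, 2020) with an entropic regularizer. Its subproblems are ill-conditioned when the multiplier of some block, which we call its price, falls sharply within one step. RPA makes two modifications to deal with this.

1. Each block has a *reserve price* $R_b$, below which it leaves capacity unused. This makes every subproblem well-conditioned. Unused capacity is then filled with the previous direction.
2. Each block has its own regularization weight $m_b$, which only increases, as in AdaGrad (Duchi et al., 2011). A look-ahead gradient decides when to increase it.

> **Algorithm 1: RPA**
>
> **Warm start.** Let $x^0$ be uniform on each block, and set $x^{t+1}_j=x^t_jg_j(x^t)/\langle g(x^t),x^t\rangle_b$ for $j\in b$. With $N_0=\lceil\ln n\rceil$, set $y^0=v^0=z^0=\frac1{N_0}\sum_{t<N_0}x^t$ and $m_b^{-1}=1/n$.
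>
> **For** $k=0,\dots,T-1$:
>
> 1. Let $F(x)=A_{k+1}f\big((A_ky^k+a_kx)/A_{k+1}\big)$ and $G=\nabla F$.
> 2. For each block, set
> $$\Delta_b=\max_{j\in b}G_j(0)-\langle G(y^k+40v^k),v^k\rangle_b,$$
> $$m_b^k=\max\{m_b^{k-1},2\Delta_b/M\},\qquad R_b=\max_{j\in b}G_j(0)-Mm_b^k.$$
> 3. Use Algorithm 2 to find an approximate minimizer $z^{k+1}$ over $Z$ of
> $$\Psi(x)=-F(x)+\textstyle\sum_bR_b|x_b|+D_{m^k}(x,z^k).$$
> 4. Set $v^{k+1}_b=z_b^{k+1}+(1-|z_b^{k+1}|)v_b^k$ and $y^{k+1}=(A_ky^k+a_kv^{k+1})/A_{k+1}$.
>
> **Output** $y^T$.

> **Algorithm 2: Inner solver**
>
> Let $L=4(M+\Lambda)$. Starting from $z=z^k$, replace $z$ a total of $N$ times by
> $$z'=\arg\min_{x\in Z}\ -\langle G(z),x\rangle+\textstyle\sum_bR_b|x_b|+D_{m^k}(x,z^k)+L\,D_{m^k}(x,z).$$

The inner update has the closed form

$$z'_j=\max\Big\{\eta,\ \gamma_b\big((z_j)^L\,z_j^k\,e^{(G_j(z)-R_b)/m_b^k}\big)^{1/(L+1)}\Big\},$$

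where $\gamma_b\in(0,1]$ is the largest value for which $|z'_b|\le1$. It can be computed by sorting. All $v^k$ and $y^k$ lie in $\mathcal K$.

**Lemma 2.** *For a suitable $N=O(\Lambda^2)$, the following holds at every step $k$. Write $z=z^{k+1}$, $m=m^k$, $s_b=1-|z_b|$ and $\mu_b=\max_{j\in b}G_j(z)$. Then:*

*(i) $\langle G(z),u-z\rangle\le\sum_bR_bs_b+D_m(u,z^k)-D_m(u,z)+1/T$ for all $u\in\mathcal K\cap Z$;*

*(ii) $\sum_{j\in b}z_j(\mu_b-G_j(z))\le3\Lambda m_b$ for all $b$;*

*(iii) if $s_b>0$, then $\mu_b\le R_b+2\Lambda m_b$.*

Let $w^k=(A_ky^k+a_kz^{k+1})/A_{k+1}$, and define

$$\ell_k(x)=f(w^k)+\langle g(w^k),x-w^k\rangle,\qquad S_k=A_k\big(\ell_k(y^k)-f(y^k)\big),\qquad\pi_b^k=\max_{j\in b}g_j(y^k).$$

By concavity, $\ell_k\ge f$ and $S_k\ge0$. The usual analysis of accelerated methods discards $S_k$. The next lemma shows that $S_k$ pays for both modifications.

**Lemma 3.** *(a) For all $u\in\mathcal K\cap Z$,*

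$$A_{k+1}f(y^{k+1})-A_kf(y^k)\ge a_k\ell_k(u)+\tfrac12S_k-D_{m^k}(u,z^k)+D_{m^k}(u,z^{k+1})-\tfrac1T.$$

*(b) If $k\le T-2$ and $Q$ is any set of blocks with $m_b^{k+1}>m_b^k$, then*

$$M\sum_{b\in Q}m_b^{k+1}\le c_0\Big(S_k+\sum_{b\in Q}\pi_b^k\Big).$$

*Proof.* We drop the index $k$ and mark quantities of index $k+1$ with a prime, except that $z=z^{k+1}$. Put $Y=Ay$ and $J=-\nabla^2F$, so that

$$G(x)=aA'g(Y+ax),\qquad J(x)=a^2A'H(Y+ax),\qquad J(x)(Y+ax)=aG(x).\tag{2}$$

The parameters satisfy $A'\le2A$, $a'\le2a$, $a^2\le5A$ and $a'A_{k+2}\le2aA'$. Let $I=\{b:s_b>0\}$ and $e=v'-z$. Then $0\le e\le v_I$.

*Step 1: the movement.* By the definition of $S$,

$$F(z)+\langle G(z),y-z\rangle-F(y)=(A'/A)S\le2S.\tag{3}$$

For $x$ between $y$ and $z$, we have $Y+ax\le2(Y+az)$, and hence $J(x)\succeq J(z)/4$. Taylor's formula and (3) give

$$\|z-y\|^2_{J(z)}\le16S.\tag{4}$$

*Step 2: the unused capacity.* For $b\in I$, let $d_b=\langle G(y+40v)-G(z),v\rangle_b$, and let $d_b=0$ otherwise. Since $\Delta_b\le Mm_b/2$,

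$$\langle G(y+40v),v\rangle_b=R_b+Mm_b-\Delta_b\ge R_b+Mm_b/2.$$

Combining this with Lemma 2(iii) and $M\ge8\Lambda$, we obtain for $b\in I$

$$d_b\ge\max\{R_b,\mu_b\}-\langle G(z),v\rangle_b,\qquad d_b\ge Mm_b/4\ge\Delta_b/2.\tag{5}$$

The map $G$ is order-reversing and $F$ is concave. Therefore

$$F(y)+40\langle G(y+40v),v_I\rangle\le F(y+40v_I)\le F(z)+\langle G(z),y+40v_I-z\rangle.$$

By (3), this yields

$$\textstyle\sum_bd_b\le S/20.\tag{6}$$

We have $av\le2Y$, because $Y\ge a_{k-1}v$ for $k\ge1$ and $Y=A_0v$ for $k=0$. Thus $J(0)\preceq9J(tv)$ for $t\in[0,1]$. Using the nonnegativity of the entries of $J$,

$$\|e\|^2_{J(0)}\le9\int_0^1\langle J(tv)v,v_I\rangle\,dt=9\langle G(0)-G(v),v_I\rangle\le9\sum_{b\in I}\Delta_b\le0.9\,S.\tag{7}$$

*Step 3: proof of (a).* We have $J(x)\preceq J(0)$ for all $x\ge0$. So (5)–(7) give

$$A'f(y')=F(z+e)\ge F(z)+\langle G(z),e\rangle-\tfrac12\|e\|_{J(0)}^2\ge F(z)+\textstyle\sum_bR_bs_b-S/2.$$

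Since $\ell$ is affine with gradient $G(z)/a$,

$$F(z)=A\ell(y)+a\ell(z)=Af(y)+S+a\ell(u)-\langle G(z),u-z\rangle.$$

Lemma 2(i) now gives (a).

*Step 4: proof of (b).* From here on, $J$ means $J(z)$. By (2), the next gradient map is $G'(x)=\sigma G(v'+(a'/a)x)$, where $\sigma=a'A_{k+2}/(aA')\le2$. The point $\hat x=v'+(a'/a)(y'+40v')$ satisfies $\hat x-z\le2y+83v'$. Convexity of each $G_j$ therefore gives

$$G(\hat x)\ge G(z)-J(2y+83v').$$

Also, $G(v')\le G(z)$. By Lemma 2(ii) and (5), $\mu_b-\langle G(z),v'\rangle_b\le3\Lambda m_b+d_b$. Hence

$$\Delta_b'\le2\big(3\Lambda m_b+d_b+\langle J(2y+83v'),v'\rangle_b\big).$$

For $b\in Q$, we have $Mm'_b=2\Delta'_b$ and $m_b\le m'_b$. Since $M\ge24\Lambda$,

$$Mm_b'\le8\big(d_b+\langle J(2y+83v'),v'\rangle_b\big).\tag{8}$$

Let $X=\langle Jv',v'_Q\rangle$. Nonnegativity of the entries gives $\|v'_Q\|_J^2\le X$, and semidefiniteness gives

$$X=\langle Jy,v'_Q\rangle+\langle J(v'-y),v'_Q\rangle\le\langle Jy,v'_Q\rangle+\tfrac12\|v'-y\|_J^2+\tfrac12X.$$

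By (4) and (7), $\|v'-y\|_J^2\le34S$. Thus $X\le2\langle Jy,v'_Q\rangle+34S$. Finally, (2) gives $Jy\le(a/A)G(0)\le10g(y)$. Summing (8) over $Q$,

$$M\sum_{b\in Q}m'_b\le8\Big(2823\,S+1680\sum_{b\in Q}\pi_b\Big)\le c_0\Big(S+\sum_{b\in Q}\pi_b\Big).\qquad\square$$

Summing Lemma 3 over the steps gives the guarantee of RPA.

**Theorem 1.** *Let $f\in\mathcal F_n$, let $\mathcal K$ be a product of simplices, and put $\bar\ell=\sum_{k<T}a_k\ell_k/\sum_{k<T}a_k$. For an absolute constant $C$, the output of Algorithm 1 satisfies*

$$\mathrm{OPT}-f(y^T)\le\max_{u\in\mathcal K}\bar\ell(u)-f(y^T)\le\frac{C\ln(nT)}{T^2}.$$

*The algorithm makes $O(T\ln^2(nT))$ gradient evaluations, with $O(n\ln n)$ further operations for each.*

Accuracy $\epsilon$ thus takes $O(\epsilon^{-1/2}\ln^{5/2}(n/\epsilon))$ gradients. In comparison, the guarantees for proportional response and the multiplicative algorithm require order $\epsilon^{-1}\ln n$. The class $\mathcal F_n$ is preserved by substituting a nonnegative linear map with no zero row or column. So the theorem also covers Minkowski sums of nonnegative polytopes given by their vertices, with $n$ the total number of vertices.

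### 3.1 Fisher markets

In (1), the blocks are the goods. Call an algorithm *decentralized* if it proceeds in rounds, exchanges messages only between pairs with $c_{ij}>0$, and has each good output its own allocation. Initially, each buyer knows its own budget and valuations, and everyone knows $n$ and the horizon.

RPA is decentralized. To evaluate a gradient, each good sends tentative quantities to its buyers, and each buyer replies with the corresponding partial derivatives. All other computations take place within a single good.

**Corollary 1.** *For every linear Fisher market and $\epsilon\in(0,1)$, RPA finds in $O(\epsilon^{-1/2}\ln^{5/2}(n/\epsilon))$ rounds an allocation $y$ and prices $\hat p_j=\max_i\nabla_{ij}\bar\ell$ such that*

$$\mathrm{OPT}-f(y)+D(p^*,\hat p)\le\epsilon.$$

*In particular, $\|\hat p-p^*\|_1=O(\sqrt\epsilon)$.*

The guarantee on the allocation also holds for CES utilities with exponents in $(0,1]$. Up to logarithmic factors, it cannot be improved.

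**Theorem 2.** *For every $t$ and every decentralized algorithm, possibly randomized, there is a linear Fisher market with $n=O(t)$ on which the expected objective error after $t\geq1$ rounds is at least $1/(8(t+1)^2)$.*

## 4 Multiplicative Gradient (MG) algorithm

Now let $\mathcal K\subset\mathbb R_+^n$ be any compact convex set that contains a positive point. The MG algorithm is

$$x^0=\arg\max_{x\in\mathcal K}\sum_j\ln x_j,\qquad x^{t+1}=\arg\max_{x\in\mathcal K}\sum_jx_j^tg_j(x^t)\ln x_j.$$

For (1), this is proportional response.

**Theorem 3.** *For $f\in\mathcal F_n$, the MG algorithm satisfies $\mathrm{OPT}-f(x^T)\le\ln n/(T+1)$.*

For likelihoods, this bound is implicit in Csiszár and Tusnády (1984), and for the simplex see Zhao (2022). We include it because the next theorem shows that it is essentially optimal.

**Theorem 4.** *For every $T\geq1$, there is a flow polytope $\mathcal K\subset\mathbb R_+^n$ with $n=O(T^9)$ for which the following holds. Suppose that a randomized algorithm knows $\mathcal K$, queries $f$ and $\nabla f$ at $T$ arbitrary positive points, and outputs $x\in\mathcal K$. Then, for some $f\in\mathcal F_n$,*

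$$\mathbb E[\mathrm{OPT}-f(x)]\ge\frac1{200(T+2)}.$$

The lower bounds of Dragomir et al. (2022) and Aguirre and Ostrovskii (2026) concern general relatively smooth functions. The functions in Theorem 4 are log-homogeneous and have log-convex gradients, so Theorem 1 accelerates every one of them over a product of simplices.

## 5 Conclusion and future work

Up to logarithmic factors, the optimal data-independent rate of decentralized algorithms for the Eisenberg–Gale program is $1/T^2$. The upper bound holds for all of $\mathcal F_n$ over products of simplices, whereas the optimal first-order rate over general convex sets is $1/T$ up to a logarithm.

Two questions remain. The first is whether acceleration is possible over every matroid polytope. The second is whether Theorem 4 holds for Poisson likelihoods themselves, since our hard functions are not of that form.

# Appendix

## Examples of functions in $\mathcal F_n$

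Variables on which $f$ does not depend are omitted.

- **Log-likelihoods.** Let $f(x)=\sum_iB_i\ln\langle c_i,x\rangle$ with nonzero $c_i\ge0$. Each $g_j=\sum_iB_ic_{ij}/\langle c_i,x\rangle$ is convex. This covers (1), mixture weights, Poisson inverse problems and log-optimal portfolios.
- **CES markets.** Let $f(x)=\sum_i(B_i/\rho_i)\ln\sum_jc_{ij}x_{ij}^{\rho_i}$ with $\rho_i\in(0,1]$. Up to a constant, $\ln g_{ij}=(\rho_i-1)\ln x_{ij}-\ln\sum_lc_{il}x_{il}^{\rho_i}$, which is convex.
- **D-optimal design.** Let $f(x)=\frac1d\ln\det\sum_jx_jV_j$, where the $d\times d$ matrices $V_j\succeq0$ have a positive definite sum. Each $g_j=\frac1d\mathrm{tr}\big(V_j(\sum_lx_lV_l)^{-1}\big)$ is convex. Blocks describe designs with a separate budget for each group of experiments.

## Missing proofs

### Proof of Lemma 1

For $d>0$, the function $t\mapsto g_j(x+td)$ is convex and positive, and it tends to zero by homogeneity. It is therefore nonincreasing. By continuity, the same holds for $d\ge0$. So $g$ is order-reversing and $H$ has nonnegative entries.

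For $d\ge0$, the function $f(x+d)-f(x)=\int_0^1\langle g(x+td),d\rangle dt$ is convex in $x$. Hence $H(x)\succeq H(x+d)$. Taking $d=x$ gives $H(x)\succeq H(x)/4$, so $H(x)\succeq0$.

For (b), multiply $2\delta_i\delta_j\le\delta_i^2z_j/z_i+\delta_j^2z_i/z_j$ by $J_{ij}$ and sum. $\square$

### Proof of Lemma 2

Write $\hat z=z^k$ and use the notation (2). Since $Y\ge y^0\ge n^{-2}$ and $g_j(x)\le1/x_j$, we have for all $x\ge0$

$$0<G_j(x)\le\nu^4,\qquad0\le J_{ij}(x)\le\nu^6,\qquad1/n\le m_b\le\nu^4.\tag{9}$$

Consider one inner step from $z$ to $z'$. Put $\delta=z'-z$ and $h=G(0)-G(z)\ge0$.

*Smoothness.* Since $z+s\delta\ge(1-s)z$, Lemma 1 gives

$$F(z)+\langle G(z),\delta\rangle-F(z')=\int_0^1(1-s)\|\delta\|^2_{J(z+s\delta)}ds\le\sum_j\frac{\delta_j^2}{z_j}\int_0^1t\,(J(tz)z)_j\,dt.$$

The last integral equals $\int_0^1G_j(tz)dt-G_j(z)$, which is at most $h_j/2$ by convexity. So the left side is at most $E=\sum_jE_j$, where $E_j=h_j\delta_j^2/(2z_j)$.

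*Descent.* The optimality conditions for $z'$ read

$$G_j(z)-Lm_b\ln(z'_j/z_j)=R_b+\beta_b+m_b\ln(z'_j/\hat z_j)-\alpha_j\qquad(j\in b).\tag{10}$$

Here $\alpha_j\ge0$ vanishes unless $z'_j=\eta$, and $\beta_b\ge0$ vanishes unless $|z'_b|=1$. The three-point identity for $D$ and the concavity of $F$ give, for all $x\in Z$,

$$\Psi(z')-\Psi(x)\le E+LD_m(x,z)-(L+1)D_m(x,z')-LD_m(z',z)-\langle\alpha,x-z'\rangle.\tag{11}$$

Taking $x=z$, we get $\Psi(z)-\Psi(z')\ge\sum_j\Gamma_j-E$, where

$$\Gamma_j=(z_j-z_j')\big(Lm_b\ln(z_j/z'_j)+\alpha_j\big).$$

As in Allen-Zhu and Orecchia (2019), we charge the coordinates with large gradients to this decrease. Since $R_b\ge G_j(0)-Mm_b$, equation (10) implies

$$(L+1)m_b\ln(z_j/z'_j)+\alpha_j\ge h_j-Lm_b/4.$$

There are three cases.

- If $z'_j>z_j$, then $\alpha_j=0$, $h_j\le Lm_b/4$ and $\ln(z'_j/z_j)\le1/4$. So $\delta_j/z_j\le2\ln(z'_j/z_j)$ and $E_j\le\Gamma_j/4$.
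- If $z'_j\le z_j$ and $h_j\le Lm_b$, then $|\delta_j|/z_j\le\ln(z_j/z'_j)$ gives $E_j\le\Gamma_j/2$.
- If $z'_j\le z_j$ and $h_j>Lm_b$, then $\Gamma_j\ge\frac L{L+1}\cdot\frac34h_j|\delta_j|\ge\frac23h_j|\delta_j|$, while $E_j\le\frac12h_j|\delta_j|$.

In every case $E_j\le\frac34\Gamma_j$. Hence $E\le3(\Psi(z)-\Psi(z'))$.

*Convergence.* Let $z^*$ minimize $\Psi$ over $Z$, and put $\Psi^*=\Psi(z^*)$. Substituting the bound on $E$ into (11) with $x=z^*$ gives

$$4(\Psi(z')-\Psi^*)+(L+1)D_m(z^*,z')\le3(\Psi(z)-\Psi^*)+LD_m(z^*,z).$$

The potential on the left therefore contracts by the factor $L/(L+1)$ at each step. By (9), it starts at $\nu^{O(1)}$. Moreover, $D_m(z^*,z)\ge\|z^*-z\|_2^2/(2n)$. So, for any fixed power of $1/\nu$, consecutive iterates are within that distance after $O(L\Lambda)=O(\Lambda^2)$ steps.

Let $\tilde G$ be the left side of (10) in the last step. By (9) and $z,z'\ge\eta$, we may choose $N=O(\Lambda^2)$ so that $\|\tilde G-G(z')\|_\infty\le\nu^{-2}$. Note that $\nu^{-2}\le m_b$.

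*The three claims.* The output is $z'$. Take the inner product of (10) with $u-z'$, and use $\beta_bs_b=0$ and $\langle\alpha,u-z'\rangle\ge0$. This gives (i) for $\tilde G$ without the term $1/T$. Replacing $\tilde G$ by $G(z')$ costs at most $2n\nu^{-2}\le1/T$.

By (10), $\tilde G_j\le R_b+\beta_b+\Lambda m_b$ for all $j\in b$, which gives (iii). If $z'_j>\eta$, then also $\tilde G_j\ge R_b+\beta_b-\Lambda m_b$. The remaining coordinates contribute at most $n\eta\nu^4\le m_b$ to the sum in (ii). That sum is therefore at most $(2\Lambda+3)m_b\le3\Lambda m_b$. $\square$

### Proof of Theorem 1

*The warm start.* Let $p_b^t=\langle g(x^t),x^t\rangle_b$, so that $\sum_bp_b^t=1$. For $j\in b$,

$$\prod_{t<N_0}g_j(x^t)/p_b^t=x_j^{N_0}/x_j^0\le n\le e^{N_0}.$$

Since $y^0\ge x^t/N_0$, the AM–GM inequality gives $g_j(y^0)\le N_0\min_tg_j(x^t)\le e\sum_{t<N_0}p_b^t$. Hence $\sum_b\pi_b^0\le eN_0\le\Lambda$. At step $0$, we have $\Delta_b\le2a_0\pi_b^0$ and $a_0\le3c_0$. It follows that $\sum_bm_b^0\le4$.

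*The total weight.* Put

$$W=\sum_bm_b^{T-1},\qquad\Pi=\sum_b\max_{k<T}\pi_b^k,\qquad\Sigma=\sum_{k<T}S_k.$$

Group the blocks by the last step at which their weight increases, and apply Lemma 3(b) to each group. This gives

$$W\le4+\frac{c_0}M(\Sigma+\Pi).\tag{12}$$

We next bound $\Pi$. The vectors $Y^k=A_ky^k$ increase with $k$, so $\pi_b^{k+1}\le(1+a_k/A_k)\pi_b^k$. At step $k$ we also have

$$a_k\big(\pi_b^k-\langle g(y^k),v^k\rangle_b\big)\le\Delta_b\le Mm_b^k/2.$$

Therefore

$$\Pi\le eN_0+\sum_{k<T}\frac{a_k}{A_k}\sum_b\pi_b^k\le eN_0+\sum_{k<T}a_k\langle g(Y^k),v^k\rangle+\frac{MW}2\sum_{k<T}\frac1{A_k}.$$

The last sum is at most $1/c_0$. In the middle sum, the term $k=0$ is at most $1$. For $k\ge1$, concavity gives

$$a_k\langle g(Y^k),v^k\rangle\le2\langle g(Y^k),Y^k-Y^{k-1}\rangle\le2\big(f(Y^k)-f(Y^{k-1})\big).$$

These terms telescope to at most $4\ln\nu$, because $Y^k\le\nu^2Y^0$. Since $eN_0+1+4\ln\nu\le\Lambda$, we obtain $\Pi\le\Lambda+MW/(2c_0)$. Substituting into (12) and using $M=4c_0\Lambda$,

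$$\Lambda W\le9\Lambda+\Sigma/2.\tag{13}$$

*Telescoping.* Let $u\in\mathcal K\cap Z$. We have $0\le D(u_b,z^k_b)\le\Lambda$, and the weights are nondecreasing. Summation by parts gives

$$\sum_k\big(D_{m^k}(u,z^k)-D_{m^k}(u,z^{k+1})\big)\le\Lambda W.$$

We now sum Lemma 3(a) and apply (13). The terms $\Sigma/2$ cancel, leaving

$$A_Tf(y^T)\ge A_0f(y^0)+(A_T-A_0)\bar\ell(u)-10\Lambda.$$

Since $y^0\ge y^T/n^2$, we have $f(y^0)\ge f(y^T)-2\ln n$. Also $A_T-A_0\ge T^2$. Thus

$$\bar\ell(u)-f(y^T)\le(10\Lambda+2A_0\ln n)/T^2.$$

Finally, for any $u\in\mathcal K$ there is $u'\in\mathcal K\cap Z$ with $u'\ge(1-n\eta)u$. The entries of $\nabla\bar\ell$ lie in $[0,\nu^2]$, so $\bar\ell(u)\le\bar\ell(u')+n^2\eta\nu^2\le\bar\ell(u')+T^{-2}$. Together with $\bar\ell\ge f$, this proves the bound. The number of gradient evaluations is $N_0+O(TN)$. $\square$

### Proof of Corollary 1

Let $U_i(x)=\sum_jc_{ij}x_{ij}$, and let $\omega_k\propto a_k$ be the weights that define $\bar\ell$. Then

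$$\max_{\mathcal K}\bar\ell=\sum_k\omega_kf(w^k)-1+|\hat p|,\qquad\hat p_j\ge B_ic_{ij}\sum_k\frac{\omega_k}{U_i(w^k)}.$$

By Jensen's inequality, $\sum_k\omega_k\ln U_i(w^k)\ge\ln(B_ic_{ij}/\hat p_j)$.

At an optimum $x^*$, we have $B_ic_{ij}=p_j^*U_i(x^*)$ whenever $x^*_{ij}>0$, and $\sum_jp_j^*x_{ij}^*=B_i$. Multiply the last inequality by $p_j^*x_{ij}^*$ and sum over $i$ and $j$. This gives $\max_{\mathcal K}\bar\ell\ge\mathrm{OPT}+D(p^*,\hat p)$, and Theorem 1 proves the first claim.

The second claim follows from Pinsker's inequality and the identity $D(p^*,\hat p)=D(p^*,\hat p/|\hat p|)+|\hat p|-1-\ln|\hat p|$. $\square$

### Proof of Theorem 2

Let $r=t+1$. Place $2r$ buyers with equal budgets on a line. Between each consecutive pair, put a good that both value at $1$. Add one more good, valued at $1$ only by the first buyer in one market, and only by the last buyer in a second market. Both markets have the same $n$, and both have $\mathrm{OPT}=0$.

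Let $\alpha$ be the share of the middle good that goes to its left buyer. This good is more than $t$ edges away from the end buyers, so $\alpha$ has the same distribution in both markets.

In the first market, the two halves of the line receive $r+\alpha$ and $r-\alpha$ units. By concavity, $f\le\frac12\ln(1-\alpha^2/r^2)\le-\alpha^2/(2r^2)$. In the second market, similarly, $f\le-(1-\alpha)^2/(2r^2)$. The two expected errors sum to at least $1/(4r^2)$. $\square$

### Proof of Theorem 3

Lemma 1(b) and $H(x)x=g(x)$ show that $f$ is convex in the variables $\ln x_j$. Hence

$$f(x')\ge f(x)+\sum_jx_jg_j(x)\ln(x'_j/x_j).\tag{14}$$

In particular, $f(x^t)$ is nondecreasing.

Fix a positive $u\in\mathcal K$ and let $\theta_j=u_jg_j(u)$, which is a probability vector. The point $x'_j=\theta_j/g_j(x^t)$ satisfies $\langle g(x^t),x'-x^t\rangle=0$, so $f(x')\le f(x^t)$. Applying (14) at $u$ gives

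$$f(u)-f(x^t)\le\sum_j\theta_j\ln\frac{g_j(x^t)}{g_j(u)}.$$

Optimality of $x^{t+1}$ gives $\sum_ju_jx_j^tg_j(x^t)/x_j^{t+1}\le1$. By Jensen's inequality, the right side above is therefore at most $\sum_j\theta_j\ln(x_j^{t+1}/x_j^t)$.

Optimality of $x^0$ gives $x\le nx^0$ for all $x\in\mathcal K$. Summing over $t=0,\dots,T$ completes the proof. $\square$

### Proof of Theorem 4

The proof is a pointer-chasing argument. Set

$$r=T+2,\quad q=10^4r^4,\quad c=\tfrac18,\quad\kappa=\frac1{16r^2q},\quad\kappa'=\frac\kappa{80r}.$$

Take a source followed by $r$ layers of $q$ vertices, with all edges between consecutive layers. The coordinates are the edges. The set $\mathcal K$ is the convex hull of the paths from the source to the last layer. Thus $n=O(T^9)$ and $|x|=r$ on $\mathcal K$.

*The functions.* Label each edge *good* or *bad*, and define

$$\chi_e(t)=\begin{cases}1+t/\kappa&\text{if $e$ is bad,}\\ 1+t/\kappa+(t-\kappa')_+^2/(\kappa't)&\text{if $e$ is good.}\end{cases}$$

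Let $p_e=\frac c{2\kappa}\chi_e^{-3/2}$. Define $P_e$ by $P_e''=p_e$ and $P_e(0)=P_e'(0)=0$, and put $\phi_e(t)=t-P_e(t)$.

Each $\chi_e$ is $C^1$, with $\chi_e'\ge1/\kappa$ and $t\chi_e'\le\frac76\chi_e$. The last inequality follows from $s^2-1\le\frac76(s^2-s+1)$ with $s=t/\kappa'$. Consequently,

$$\tfrac78\le\phi_e'\le1,\qquad tp_e\le c/2,\qquad-tp_e'\le\tfrac74p_e,\qquad-p_e'\ge3p_e^2/c.\tag{15}$$

For a good edge, $\chi_e\ge\max\{1,3t/(4\kappa')\}$. Integration gives

$$P_e(t)\le\frac{5c\kappa'}{2\kappa}\,t\quad(e\text{ good}),\qquad P_e(t)\ge c(t-2\sqrt{\kappa t})\ge c(t/2-2\kappa)\quad(e\text{ bad}).\tag{16}$$

Following the form of Kimball's (1995) aggregator, define $U(x)>0$ implicitly by $\sum_e\phi_e(x_e/U)=1$, and let $f=\ln U$. Write $t_e=x_e/U$, so that $1\le\sum_et_e\le8/7$. The function $f$ is $C^3$ and log-homogeneous, and

$$g_j=\frac{\phi_j'(t_j)}{U\omega},\qquad\text{where }\ \omega=\sum_et_e\phi_e'(t_e)\ge\tfrac78.$$

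*Membership in $\mathcal F_n$.* We show that $\ln g_j$ is convex. Dots denote derivatives along a line. Put

$$u=\dot U/U,\qquad\beta=-\ddot U/U,\qquad o=\dot\omega/\omega,\qquad\xi=-p_j\dot t_j/\phi_j'.$$

Differentiating $x_e=t_eU$ twice gives $\ddot t_e=-2u\dot t_e+\beta t_e$. Differentiating the equation that defines $U$ gives $\sum_e\phi_e'\dot t_e=0$ and $\beta\omega=\sum_ep_e\dot t_e^2\ge0$.

It follows that $\dot\omega=-\sum_et_ep_e\dot t_e$. By Cauchy–Schwarz and (15), $o^2\le c\beta/\omega\le\beta/7$. Also,

$$\ddot\omega=-\sum_e(p_e+t_ep_e')\dot t_e^2-2u\dot\omega-\beta\sum_et_e^2p_e\le\tfrac34\beta\omega-2u\dot\omega.$$

The second derivative of $-\ln(U\omega)$ is therefore

$$\beta+u^2-\ddot\omega/\omega+o^2\ge\beta/4+(u+o)^2.$$

By (15), the second derivative of $\ln\phi'_j(t_j)$ is

$$-p_j'\dot t_j^2/\phi_j'-\xi^2-2u\xi-\beta t_jp_j/\phi_j'\ge20\xi^2-2u\xi-\beta/14.$$

Since $2u\xi\le(u+o)^2+o^2+2\xi^2$, the sum of the two is at least $\beta(\frac14-\frac17-\frac1{14})+18\xi^2\ge0$. Hence $f\in\mathcal F_n$ for every labeling.

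*What a query reveals.* Say that a query $x$ *probes* $e$ if $x_e\ge\kappa'|x|/2$. A query probes at most $2/\kappa'$ edges. Every other edge has $t_e<\kappa'$, and on that range the good and bad versions of $\phi_e$ coincide. So the answer depends only on the labels of the probed edges.

Let the good edges be those of a uniformly random path, with vertices $s_1,\dots,s_r$. Fix the random seed of the algorithm. Consider a reference run in which query $i$ is answered as if only the first $i$ edges of the path were good.

In this run, query $i$ depends only on $s_1,\dots,s_{i-1}$. Each path edge after the $i$-th is uniform among the $q^2$ edges of its layer, independently of that query. So the probability that some query $i$ probes such an edge is at most $2T/(\kappa'q^2)\le0.256$. If this does not happen, the true run and the reference run coincide.

The output of the reference run depends only on $s_1,\dots,s_T$. Its expected flow on the last good edge is therefore $q^{-2}$. We conclude that, with probability at least $2/3$, the true output $x$ sends at most $1/2$ through the last good edge.

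*The error.* On $\mathcal K$, the equation for $U$ gives

$$f=\ln r-\ln\Big(1+\sum_eP_e(t_e)\Big).$$

For the good path, (16) gives $\sum_eP_e(t_e)\le5c\kappa'/\kappa=c/(16r)$.

Every other path contains a bad edge that starts at a vertex of the good path, and there are at most $rq$ such edges. On the event above, $x$ puts total flow at least $1/2$ on them. Since $U\le r$, (16) gives

$$\sum_eP_e(t_e)\ge c\Big(\frac1{4r}-2\kappa rq\Big)=\frac c{8r}.$$

The error is then at least $\ln(1+\frac c{8r})-\ln(1+\frac c{16r})\ge\frac1{130r}$. Averaged over the path and the seed, it is at least $\frac1{195r}$. Hence some fixed path gives the claimed bound. $\square$
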